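\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{natbib}
\setcitestyle{aysep={}}
\usepackage{hyperref}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\ID}{\mathbb{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Adim}{Adim}
\DeclareMathOperator{\Rdim}{Rdim}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exact synthesis and the arithmetic dimension of quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

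\begin{document}

\begin{abstract}
We determine, for every $n$-qubit state, its gate complexity relative to the best Boolean oracle. Up to a constant factor and an additive $\cO(n)$, it is the least $t$ such that all amplitudes are sums of distinct subset products of $t$ numbers in the unit disc. In particular, algebraic states of exponential degree and bit length can be synthesized with zero error by oracle circuits of linear size, and the worst-case size at error $\eps$ is $\Theta(\min\{2^n,n+\log\log(1/\eps)\})$. It follows that even a superlinear lower bound on the exact complexity of an explicit algebraic state would prove a new Boolean circuit lower bound. We extend the characterization to unitaries, and to the number of gates outside the Clifford+$T$ library in an ordinary circuit.
\end{abstract}

\maketitle

\section{Introduction}

A long-standing goal of quantum complexity theory is to exhibit a concrete state that cannot be prepared with few gates. For approximate preparation, there is a known reason why this is difficult. Every state can be approximated by a small circuit that queries a Boolean function, so a lower bound for an explicit state would give one for an explicit function \citep{Aaronson.2016,Rosenthal.2024}.

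Exact preparation with arbitrary two-qubit gates has looked more promising. The amplitudes of a circuit are polynomials in the entries of its gates, which brings algebraic tools into play. \citep{Caro.2020} count sign patterns of these polynomials to bound the pseudo-dimension of quantum circuits. They deduce that a certain set of $2^{2^n}$ states has an exponentially hard member, and ask whether the method can be developed to give smaller sets, and eventually lower bounds for specific states. \citep{Jia.2023} obtain specific hard states from transcendence degree. No unproved statement about Boolean functions follows from their result, so the obstacle for approximate preparation cannot apply to all exact problems.

In this work we determine where it does apply. We introduce a measure of a set of complex numbers, the \emph{arithmetic dimension}, and show that it is the gate complexity that remains once Boolean computation is supplied by an oracle. Transcendence degree is one lower bound on this measure. On the other hand, the measure is only $\cO(n)$ for many states of interest, such as the non-degenerate eigenstates of local Hamiltonians with small integer couplings, whatever their spectral gap.

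The main step is a procedure that removes the error of a synthesis circuit entirely. It rests on an arithmetic observation: dividing a set of numbers of modulus at most $\eta$ by $\eta$ increases its arithmetic dimension by only a constant factor and an additive $\cO(\log\log(1/\eta))$.

\subsection{Related Work}

\citep{Aaronson.2016} formulated the state synthesis problem and observed its consequence for lower bounds. \citep{Irani.2022} reduced the number of queries to a constant, and \citep{Rosenthal.2024} achieved this in polynomial time for errors $\eps\geq 2^{-\poly(n)}$. \citep{Sen.2026} studies how weak the oracle can be. All of these results are approximate.

Our Lemma \ref{LmmApprox} is Rosenthal's construction, with his Clifford unitaries replaced by sign patterns read from the oracle. The greedy expansion and its index register of $\log\log(1/\eps)$ qubits are his, and the use of phase states with constant overlap goes back to \citep{Irani.2022}. What we add is the passage to zero error, the arithmetic dimension, and the matching lower bounds.

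The unitary synthesis problem is due to \citep{Aaronson.2007}. The recent preprint \citep{OpenAI.2026} solves it for constant error. We use that result as a black box in Subsec.~\ref{SbSctUnitary} and nowhere else.

\citep{Li.2026} give a natural proofs barrier for state preparation, and point out that the argument of \citep{Jia.2023} falls outside it. That argument bounds the arithmetic dimension, so it is covered by our characterization.

Several ingredients come from other areas. Writing a long binary expansion as a Boolean sum over products of repeated squares is a standard device in algebraic complexity \citep[see e.g.][]{Koiran.2011}. The lower bound of Subsec.~\ref{SbSctExplicit} adapts the method of \citep{Strassen.1974}. Tuning one gate so that amplitude amplification succeeds with certainty appears in \citep{Brassard.2002} and \citep{Mosca.2004}. Finally, \citep{Giles.2013} characterize the unitaries that need no gate outside Clifford+$T$, and \citep{Amy.2023} reach larger rings with catalyst states. Subsec.~\ref{SbSctLibrary} estimates how many such gates any given unitary needs.

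\subsection{Overview of Results}

Write $C_\eps(\psi)$ for the number of arbitrary two-qubit gates needed to prepare $\psi$ with error $\eps$, with ancillas allowed. Write $Q_\eps(\psi)$ for the corresponding size when the circuit may also query a Boolean function of our choice. Let $\Adim(\psi)$ be the least $t$ such that every amplitude of $\psi$ is a sum of distinct subset products of the same $t$ numbers of modulus at most $1$.

\begin{theorem*}[Exact Synthesis, Informal]\ \\
\emph{\textbf{Theorem \ref{ThmMain}}:} For every $n$-qubit state, $n+Q_0(\psi)=\Theta(n+\Adim(\psi))$, and a constant number of queries suffices.\\
\emph{\textbf{Theorem \ref{ThmAlgebraic}}:} If, up to normalization, the amplitudes lie in one number field and have degree and bit length $2^{\cO(n)}$, then $Q_0(\psi)=\cO(n)$.\\
\emph{\textbf{Theorem \ref{ThmPrecision}}:} $\max_\psi Q_\eps(\psi)=\Theta(\min\{2^n,\,n+\log\log(1/\eps)\})$.
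\end{theorem*}

Given the theorem of \citep{OpenAI.2026}, the first statement holds for unitaries up to an additive $\poly(n)$ (Theorem \ref{ThmUnitary}). The method also gives a result without oracles: a unitary over a number field of degree $D$ can be implemented exactly with only $\cO(1+\log D)$ gates outside Clifford+$T$ (Theorem \ref{ThmLibrary}).

We apply these results to the search for hard states.

\begin{theorem*}[Explicit States, Informal]\ \\
Let $m=\log\log(1/\eps)$.\\
\emph{\textbf{Theorem \ref{ThmLiouville}}:} There are explicit states with $C_\eps=\Omega(\min\{2^n,m/\log m\})$.\\
\emph{\textbf{Theorem \ref{ThmBarrier}}:} A bound $C_\eps=\omega(n+m)$ for explicit states, or a bound $C_0=\omega(n)$ for explicit algebraic states, would show that some language decidable in time $2^{\cO(n)}$ has no Boolean circuits of linear size.
\end{theorem*}

For $n\leq m\leq 2^n$, the bound that we prove and the bound that would have this consequence are within a factor $\log m$ of each other. We do not obtain a hard explicit state at constant error.

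Sec.~\ref{SctPrelim} fixes the circuit model and defines the arithmetic dimension. Sec.~\ref{SctResults} contains the synthesis theorems and their proofs, and Sec.~\ref{SctApplications} the consequences for lower bounds. Open questions are collected in Sec.~\ref{SctOpen}.

\section{Preliminaries}\label{SctPrelim}

Throughout, $N=2^n$, logarithms are to base $2$, and $\ID=\{z\in\IC:|z|\leq 1\}$. The norm $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on matrices.

\subsection{Quantum Circuits and Oracles}

A \emph{gate} is an arbitrary unitary on one or two qubits. A \emph{query} to $f:\{0,1\}^*\to\{0,1\}$ is the map $|u,b\rangle\mapsto|u,b\oplus f(u)\rangle$. The \emph{size} of an oracle circuit is its number of gates plus the sum, over its queries, of the number of qubits on which the query acts. Long queries are therefore paid for.

A constant number of functions can be merged into one by labelling the queries. Every three-qubit unitary is exactly a product of $\cO(1)$ gates \citep{Barenco.1995}. Hence controlling a circuit on one qubit increases its size by a constant factor, and the reflection about the all-zero state of $w$ qubits costs $\cO(w)$ gates.

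By an \emph{isometry} we mean either an $n$-qubit state, regarded as an $N\times 1$ matrix, or an $n$-qubit unitary. A circuit $W$ \emph{implements} an isometry $V$ with error $\eps$ if
\[
\|W(\varphi\otimes|0\rangle)-(V\varphi)\otimes|0\rangle\|\leq\eps
\]
for every unit vector $\varphi$. Here $|0\rangle$ is the all-zero state of the remaining qubits. We let $C_\eps(V)$ be the least size of such a circuit without queries, and $Q_\eps(V)$ the least size over all oracles. Thus $Q_\eps(V)\leq C_\eps(V)$.

For $\lambda>0$, we say that $W$ \emph{$\lambda$-encodes} a matrix $M$ if $\langle x,0|W|y,0\rangle=M_{xy}/\lambda$ for all $x,y$. By rotating a spare ancilla, one gate raises $\lambda$ to any larger value. The next lemma is standard \citep{Brassard.2002,Childs.2012,Berry.2014}. We include the proof because we need it to be exact.

\begin{lemma}\label{LmmEncodings}\leavevmode
\begin{enumerate}[(a)]
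\item Suppose $W_j$ has size $\gamma_j$ and $\lambda_j$-encodes $M_j$, for $j=1,2$. Then a circuit of size $\cO(1+\gamma_1+\gamma_2)$ $(\lambda_1+\lambda_2)$-encodes $M_1+M_2$. It makes as many queries as $W_1$ and $W_2$ together.
\item Suppose $W$ has size $\gamma$ and $\lambda$-encodes an isometry $V$, with $\lambda\leq 5$. Then a circuit of size $\cO(n+\gamma)$, with nine times as many queries, implements $V$ with zero error.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Prepare a control qubit in the state proportional to $\sqrt{\lambda_1}|0\rangle+\sqrt{\lambda_2}|1\rangle$, apply $W_1$ or $W_2$ according to its value, and undo the preparation.

(b) Let $\theta=\pi/18$, and raise $\lambda$ to $1/\sin\theta>5$. Let $\Pi$ and $\Pi'$ project onto the spans of the inputs $|y,0\rangle$ and of the outputs $|x,0\rangle$. For a unit vector $\varphi$, put $a=W(\varphi\otimes|0\rangle)$ and $g=(V\varphi)\otimes|0\rangle$. Then $\Pi'a=g\sin\theta$, and $V^\dagger V=1$ gives $W\Pi W^\dagger g=a\sin\theta$. So on the plane spanned by $a$ and $g$, these two operators are the projections onto $g$ and onto $a$. It follows that $G=W(2\Pi-1)W^\dagger(1-2\Pi')$ rotates $a$ towards $g$ by the angle $2\theta$. Since $9\theta=\pi/2$, we have $G^4a=g$.
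\end{proof}

\subsection{Arithmetic Dimension}

For $z\in\IC^t$ and $S\subseteq[t]=\{1,\ldots,t\}$, write $z^S=\prod_{j\in S}z_j$.

\begin{definition}\emph{(Arithmetic Dimension)}
A \emph{presentation} of length $t$ of a finite set $Y\subseteq\IC$ consists of \emph{generators} $z\in\ID^t$ and a \emph{table} of bits $c(y,S)\in\{0,1\}$ such that
\[
y=\sum_{S\subseteq[t]}c(y,S)\,z^S\qquad\text{for all }y\in Y.
\]
The \emph{arithmetic dimension} $\Adim(Y)$ is the least length of a presentation. For a vector or matrix, these terms refer to its set of entries. For a state $\psi$, we let $\Adim_\eps(\psi)$ be the minimum of $\Adim(\psi')$ over unit vectors with $\|\psi'-\psi\|\leq\eps$.
\end{definition}

Generators may repeat. For instance, $2^k$ is presented by $k$ generators equal to $1$. The dimension of a state is at most $N$, and it is at least the transcendence degree over $\IQ$ of its amplitudes.

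\begin{lemma}\label{LmmCalculus}
Let $Y$ and $Y'$ have presentations of lengths $t$ and $t'$. Then the following sets have presentations of the stated lengths.
\begin{enumerate}[(a)]
\item The products $yy'$: length $t+t'$. The sums $y+y'$, or the differences $y-y'$: length $t+t'+1$.
\item For fixed $w\in\ID$, the values at $w$ of polynomials of degree less than $2^m$ with coefficients in $Y$: length $t+m$.
\item For integers $b,k\geq0$, the elements of $2^{-b}\IZ[i]$ of modulus at most $2^k$: length $k+\lceil\log(b+k+1)\rceil+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Concatenate the two lists of generators. For sums or differences, multiply the terms of $y'$ by a new generator $1$ or $-1$.

(b) Adjoin the generators $w^{2^l}$ for $0\leq l<m$. Their subset products are $1,w,\ldots,w^{2^m-1}$.

(c) After division by $2^k$, the real and imaginary parts have the form $\pm\sum_{j=0}^{b+k}d_j2^{-j}$ with $d_j\in\{0,1\}$. Use the generators $-1$ and $i$ together with the repeated squares of $1/2$, and then multiply by $2^k$ using (a).
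\end{proof}

\section{Exact Synthesis of Quantum Circuits}\label{SctResults}

We first treat circuits with the fixed input $|0\rangle$, and evaluate the resulting bound for algebraic states and at finite precision. We then pass to variable inputs, and finally replace the oracle by a finite gate library.

The following lemma is used repeatedly. Its point is that a sum of monomials may be tiny only because of cancellation, which a unitary circuit cannot afford. The lemma carries out the cancellation in advance and stores the outcome in the table.

\begin{lemma}\emph{(Rescaling)}\label{LmmRescale}
Let $Y$ have a presentation of length $t\geq1$. Let $L\geq 2$ and $\eta\geq2^{-L}$, and suppose that $|y|\leq\eta$ for all $y\in Y$. Then
\[
\Adim(\{y/\eta:y\in Y\})=\cO(t+\log L).
\]
\end{lemma}

\begin{proof}
Choose an integer $l$ such that $\delta=2^{-l}$ satisfies $\delta\leq\eta\leq4\delta$. Then $l\leq L+2$. If $l\leq0$, we multiply by the single generator $1/\eta\in\ID$ and are done. So let $l>0$.

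Let $z$ be the given generators. Choose $r_j\in\ID\cap\frac{\delta}{4}\IZ[i]$ with $|z_j-r_j|\leq\delta$, for example by truncating the real and imaginary parts towards zero. Put $u_j=(z_j-r_j)/\delta\in\ID$. For $y\in Y$, let $p_y$ be the multilinear polynomial with coefficients $c(y,S)$, so that $y=p_y(z)$. Replacing $z_j$ by $r_j$ one variable at a time gives $p_y(z)-p_y(r)=\delta e_y$, where
\[
e_y=\sum_{S\subseteq[t]}c(y,S)\sum_{j\in S}\Big(\prod_{h\in S,\,h<j}r_h\Big)\,u_j\,\Big(\prod_{h\in S,\,h>j}z_h\Big).
\]
Distinct pairs $(S,j)$ give distinct subsets of the list $(r,u,z)$. Hence the numbers $e_y$ have a presentation of length $3t$, and $|e_y|\leq t2^t$.

Now consider $d_y=p_y(r)/\delta=y/\delta-e_y$. The first expression shows that $d_y\in2^{-t(l+2)}\IZ[i]$. The second shows that $|d_y|\leq4+t2^t\leq2^{2t+1}$. By Lemma \ref{LmmCalculus}(c), the numbers $d_y$ have a presentation of length $\cO(t+\log L)$. Finally, $y/\eta=(\delta/\eta)(d_y+e_y)$ with $\delta/\eta\in\ID$, so Lemma \ref{LmmCalculus}(a) completes the proof.
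\end{proof}

\subsection{Circuits with Fixed Input}\label{SbSctStates}

Our main result is the following.

\begin{theorem}\label{ThmMain}
For every $n$-qubit state $\psi$ and every $0\leq\eps\leq1$,
\[
\frac{\Adim_\eps(\psi)-2}{16}\;\leq\;Q_\eps(\psi)\;\leq\;\cO\big(n+\Adim_\eps(\psi)\big).
\]
The upper bound is attained with $\cO(1)$ queries. The lower bound holds even if queries are not counted.
\end{theorem}

The proof uses four lemmas. The first says that a circuit yields a presentation, and the second is a converse with a very poor normalization.

\begin{lemma}\label{LmmPaths}
The matrix entries of an oracle circuit with $\gamma$ gates and any number of queries have a presentation of length $16\gamma$.
\end{lemma}

\begin{proof}
Take the entries of the gates as generators, padded with zeros if necessary. They lie in $\ID$. An entry of the circuit is a sum over paths through the computational basis, and each path contributes the product of one entry from every gate. Queries permute the basis. So a path is determined by its starting point and the gate entries it uses, and each subset product occurs at most once.
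\end{proof}

\begin{lemma}\label{LmmBrute}
Let $M$ be an $N\times1$ or $N\times N$ matrix with a presentation of length $t$. Then a circuit of size $\cO(n+t)$ with one query $2^{n+t}$-encodes $M$.
\end{lemma}

\begin{proof}
After adding zero columns we may assume that $M$ is square. On input $|y\rangle$, use Hadamard gates to prepare a uniform superposition of $|x\rangle|S\rangle$ on $n+t$ ancillas. For each $j$, apply a gate to the $j$th qubit of $S$ and a fresh ancilla, whose block with the ancilla in $|0\rangle$ is $\mathrm{diag}(1,z_j)$. Such a gate exists because $|z_j|\leq1$.

Next, query the bit $1-c(M_{xy},S)$ into another ancilla. Swap the registers holding $x$ and $y$, and repeat the Hadamard gates. The amplitude of $|x,0\rangle$ is then $2^{-n-t}\sum_Sc(M_{xy},S)z^S=2^{-n-t}M_{xy}$.
\end{proof}

The third lemma, which follows \citep{Rosenthal.2024}, has constant normalization but is only approximate.

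\begin{lemma}\label{LmmApprox}
For every $n$-qubit state $\psi$ and every $L\geq2$, a circuit of size $\cO(n+\log L)$ with $\cO(1)$ queries $4$-encodes a vector $\phi$ with $\|\psi-\phi\|\leq2^{-L}$.
\end{lemma}

\begin{proof}
Call a unit vector \emph{simple} if it has the form $v=DH^{\otimes n}D'H^{\otimes n}|0\rangle$. Here $H$ is the Hadamard gate, $D$ is diagonal with entries $s_x\in\{\pm1\}$, and $D'$ is diagonal with entries $\omega_y\in\{\pm1,\pm i\}$. We claim that for every $a\in\IC^N$, some simple $v$ has $\re\langle v|a\rangle\geq\frac25\|a\|$.

Indeed, $\langle v|a\rangle=\frac1N\sum_y\overline{\omega_y}X_y$ with $X_y=\sum_x(-1)^{x\cdot y}s_xa_x$. For four-wise independent uniform signs, $\mathbb{E}|X_y|^2=\|a\|^2$ and $\mathbb{E}|X_y|^4\leq3\|a\|^4$. H\"older's inequality gives $\mathbb{E}|X_y|\geq\|a\|/\sqrt3$. Fix signs with $\frac1N\sum_y|X_y|\geq\|a\|/\sqrt3$, and choose $\omega_y$ with $\re(\overline{\omega_y}X_y)\geq|X_y|/\sqrt2$. The claim follows since $1/\sqrt6>2/5$.

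Let $\beta=15/16$. If $\|a\|\leq\rho$, then this $v$ satisfies
\[
\|a-\tfrac{\rho}{4}v\|^2\leq\|a\|^2-\tfrac{\rho}{5}\|a\|+\tfrac{\rho^2}{16}\leq\beta^2\rho^2.
\]
For the last step, the middle expression is convex in $\|a\|$, so it suffices to check $\|a\|=0$ and $\|a\|=\rho$. Iterating from $a=\psi$ and $\rho=1$ gives simple vectors $v_j$ such that $\phi=\frac14\sum_{j<J}\beta^jv_j$ satisfies $\|\psi-\phi\|\leq\beta^J$. Let $J=2^k$ be the least power of two with $J\geq11L$. Then $\beta^J\leq2^{-L}$.

The vector $\sum_{j<J}\beta^{j/2}|j\rangle$ is a tensor product of $k$ one-qubit vectors, so its normalization is prepared by $k$ gates. Prepare it, then prepare $v_j$ on the output qubits, and then undo the first step. The middle step uses $2n$ Hadamard gates, $\cO(1)$ phase gates, and $\cO(1)$ queries, which compute and uncompute the entries of $D'$ and $D$ from $j$ and the basis label. This circuit $\lambda$-encodes $\phi$ with $\lambda=\frac14\sum_{j<J}\beta^j\leq4$, and we raise $\lambda$ to $4$.
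\end{proof}

The fourth lemma removes any error that is exponentially small in the size of the circuit.

\begin{lemma}\emph{(Error Elimination)}\label{LmmEliminate}
There is an absolute constant $K$ with the following property. Let $V$ be an $n$-qubit isometry with a presentation of length $t$. Suppose that a circuit of size $\gamma$ with $q$ queries $4$-encodes a matrix $\Phi$ with
\[
\|V-\Phi\|\leq2^{-K(n+t+\gamma)}.
\]
Then a circuit of size $\cO(n+t+\gamma)$ with $9(q+1)$ queries implements $V$ with zero error.
\end{lemma}

\begin{proof}
Put $L=K(n+t+\gamma)$, $\eta=2^{-L}$ and $R=V-\Phi$. By Lemmas \ref{LmmPaths} and \ref{LmmCalculus}(a), the matrix $R$ has a presentation of length $t+16\gamma+3$. Its entries have modulus at most $\eta$. By Lemma \ref{LmmRescale}, $R/\eta$ therefore has a presentation of length
\[
t'=\cO(t+\gamma+\log L)=\cO(n+t+\gamma+\log K),
\]
where the implied constants do not depend on $K$. We fix $K$ so large that $n+t'\leq L$ for all $n\geq 1$, $t$ and $\gamma$.

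Lemma \ref{LmmBrute} gives a circuit that $2^{n+t'}$-encodes $R/\eta$. The same circuit encodes $R$ with normalization $\eta2^{n+t'}\leq1$. By Lemma \ref{LmmEncodings}(a), we can encode $V=\Phi+R$ with normalization at most $5$. Now apply Lemma \ref{LmmEncodings}(b).
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{ThmMain}]
For the upper bound, it suffices to prepare exactly a state $\psi'$ with a presentation of length $t$. Lemma \ref{LmmApprox} reaches error $2^{-L}$ with size $\gamma=\cO(n+\log L)$. Since $\gamma$ grows only logarithmically in $L$, the inequality $L\geq K(n+t+\gamma)$ holds when $L$ is a sufficiently large constant multiple of $n+t$. Lemma \ref{LmmEliminate} then gives an exact circuit of size $\cO(n+t)$ with $\cO(1)$ queries.

For the lower bound, let a circuit $W$ with $\gamma$ gates implement $\psi$ with error $\eps$. Put $v_x=\langle x,0|W|0\rangle$. Then $2-2\re\langle\psi|v\rangle\leq\eps^2\leq 1$, so $\frac12\leq\re\langle\psi|v\rangle\leq\|v\|\leq1$. Normalizing $v$ does not decrease $\re\langle\psi|v\rangle$, so $v/\|v\|$ is within $\eps$ of $\psi$. By Lemma \ref{LmmPaths}, $v$ has a presentation of length $16\gamma$. Multiplying by $2$ and by $1/(2\|v\|)\in\ID$ takes two more generators.
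\end{proof}

\begin{remark}\label{RmkPostselection}
Relative to an oracle, postselection can be removed exactly. Suppose that a circuit with $\gamma$ gates leaves $\psi$ on its output qubits when a computational basis measurement of the other qubits has a certain outcome, of probability $p\geq2^{-2^m}$. By Lemma \ref{LmmPaths}, $\Adim(\sqrt p\,\psi)\leq16\gamma$. Lemma \ref{LmmRescale} with $\eta=\sqrt p$ and Theorem \ref{ThmMain} then give $Q_0(\psi)=\cO(n+\gamma+m)$.
\end{remark}

\subsection{Algebraic Amplitudes and Finite Precision}

We next evaluate the bound of Theorem \ref{ThmMain} in two cases.

\begin{definition}
Let $m\geq1$ be an integer. An isometry is \emph{$m$-algebraic} if it is a scalar multiple of a matrix $(q_{xy}(\alpha))_{x,y}$, where $\alpha$ is a root of a non-zero polynomial $g$. Here $g$ and all $q_{xy}$ lie in $\IZ[i][u]$, have degree less than $2^m$, and have coefficients of modulus at most $2^{2^m}$.
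\end{definition}

\begin{theorem}\label{ThmAlgebraic}
Every $m$-algebraic isometry $V$ has $\Adim(V)=\cO(m)$. In particular, every $m$-algebraic $n$-qubit state has $Q_0=\cO(n+m)$.
\end{theorem}

\begin{proof}
Write $V_{xy}=q_{xy}(\alpha)/\kappa$ and $B=2^{2^{m+1}}$. Cauchy's bound on the roots of a polynomial gives $|\alpha|\leq B$. Each number $q_{xy}(\alpha)/B^{2^m}$ is a polynomial in $\alpha/B\in\ID$ whose coefficients lie in $\ID\cap B^{-2^m}\IZ[i]$. By Lemma \ref{LmmCalculus}(b) and (c), these numbers have a presentation of length $\cO(m)$. Since $|V_{xy}|\leq1$, their moduli are at most $\eta=|\kappa|/B^{2^m}$.

Some value $q_{xy}(\alpha)$ is non-zero. It is a root of the resultant $\mathrm{Res}_u(g(u),v-q_{xy}(u))$, a non-zero polynomial in $v$ over $\IZ[i]$. This resultant is a determinant of order less than $2^{m+1}$, so its coefficients have modulus at most $2^{2^{\cO(m)}}$. Cauchy's bound for the reversed polynomial gives $|\kappa|\geq|q_{xy}(\alpha)|\geq2^{-2^{\cO(m)}}$.

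Thus Lemma \ref{LmmRescale} applies with $L=2^{\cO(m)}$. One further generator supplies the phase $|\kappa|/\kappa$. The last assertion follows from Theorem \ref{ThmMain}.
\end{proof}

\begin{remark}\label{RmkEigen}
The states considered in \citep{Caro.2020} are \emph{subset states}, that is, uniform superpositions over sets of basis states. They are $1$-algebraic. For a richer example, let $A$ be a Hermitian $N\times N$ matrix over $\IZ[i]$ whose entries have $2^{\cO(n)}$ bits, and let $\alpha$ be a simple eigenvalue. Any non-zero column of the adjugate of $\alpha-A$ is an eigenvector, so the eigenstate is $\cO(n)$-algebraic. It is therefore prepared exactly by an oracle circuit of linear size, although its amplitudes may have exponential degree over $\IQ$.
\end{remark}

\begin{theorem}\label{ThmPrecision}
For $0<\eps\leq1/4$, the maximum of $Q_\eps(\psi)$ over $n$-qubit states is
\[
\Theta\big(\min\{2^n,\ n+\log\log(1/\eps)\}\big).
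\]
\end{theorem}

\begin{proof}
Let $\ell=\log(1/\eps)$ and $b=n+\lceil\ell\rceil+1$. Rounding $2^b\psi$ to a vector over $\IZ[i]$ and normalizing gives an $\cO(\log b)$-algebraic state within $\eps$ of $\psi$. Also $\Adim(\psi)\leq N$. The upper bound follows from Theorems \ref{ThmMain} and \ref{ThmAlgebraic}.

For the lower bound, the state $|1\rangle^{\otimes n}$ needs size at least $n/2$. Let $t$ be the maximum of $\Adim_\eps$ over all states. By Theorem \ref{ThmMain}, it remains to show that $t>(N-1)/4$ or $n+t=\Omega(\log\ell)$.

Put $k=N-1$. There are at least $(5\eps N)^{-k}$ ways to choose $a_1,\ldots,a_k\in[0,1/N]\cap5\eps\IZ$, and each can be completed to a state by a suitable amplitude $a_0$. For each choice, take a presentation of length $t$ of a state within $\eps$. Move its generators to nearest points of an $\eps4^{-t}$-net of $\ID$ with at most $(3\cdot4^t/\eps)^2$ elements. This changes each presented number by at most $t2^t\cdot\eps4^{-t}\leq\eps$.

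The moved generators and $k$ rows of the table determine each $a_j$ to within $2\eps$, and hence exactly. Counting them and taking logarithms gives
\[
k(\ell-n-3)\leq k2^t+2t(\ell+2t+2).
\]
If $t\leq k/4$, this implies $\ell/2\leq2^t+t+n+4$, so $n+t=\Omega(\log\ell)$.
\end{proof}

\subsection{Extension to Unitaries}\label{SbSctUnitary}

Lemma \ref{LmmEliminate} already covers unitaries, so we only need a replacement for Lemma \ref{LmmApprox}. We derive one from the following result, stated in our terminology.

\begin{theorem}\emph{\citep{OpenAI.2026}}\label{ThmConstantError}
For each $n$ there is an oracle circuit $W$ of size $\poly(n)$, depending only on $n$, with the following property. For every $n$-qubit unitary $U$ there is an oracle such that the channel $\mathcal{E}$, obtained by running $W$ with ancillas in $|0\rangle$ and keeping $n$ output qubits, satisfies $\|\mathcal{E}-U(\cdot)U^\dagger\|_\diamond\leq1/2$.
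\end{theorem}

\begin{theorem}\label{ThmUnitary}
For every $n$-qubit unitary $U$,
\[
\frac{\Adim(U)}{16}\leq Q_0(U)\leq\poly(n)+\cO(\Adim(U)).
\]
Hence $Q_0(U)\leq\poly(n)+\cO(m)$ if $U$ is $m$-algebraic. For every $U$ and $0<\eps\leq1/4$, we have $Q_\eps(U)\leq\poly(n)+\cO(\log\log(1/\eps))$.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{LmmPaths}. For the upper bound, we first show that one circuit of size $s=\poly(n)$, with $s\geq n+1$, has the following property. For every $N\times N$ matrix $M$ with $\|M\|\leq1$, some oracle makes it $1$-encode a matrix within $1/2$ of $M$.

The matrix $M$ is the upper left block of a unitary $M'$ on $n+1$ qubits. The operator
\[
F=|0\rangle\langle1|\otimes M'+|1\rangle\langle0|\otimes M'^\dagger
\]
is Hermitian, unitary and traceless. So $F=U_M^\dagger ZU_M$ for a unitary $U_M$ on $n+2$ qubits, where $Z$ is the Pauli operator on the first qubit. Apply Theorem \ref{ThmConstantError} to $U_M$. The circuit $W^\dagger ZW$ $1$-encodes $\mathcal{E}^*(Z)$. This Hermitian operator is within $1/2$ of $F$, because their expectation values in every state differ by at most $1/2$. Flipping the first qubit beforehand and treating the two extra qubits as ancillas selects the block corresponding to $M$.

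Now put $M_0=U$. Let $B_j$ be the encoded approximation to $M_j$, and put $M_{j+1}=2(M_j-B_j)$. Then $\|M_j\|\leq1$ for all $j$, and $\Phi=\sum_{j<J}2^{-j}B_j$ is within $2^{-J}$ of $U$. Let $J$ be the least power of two with $J\geq L$. As in Lemma \ref{LmmApprox}, prepare the product state proportional to $\sum_{j<J}2^{-j/2}|j\rangle$, run the circuit with $j$ appended to every query, and undo the preparation. This encodes $\Phi$ with normalization at most $2$, which we raise to $4$. The size is $\gamma=\cO(s\log L)$.

With $t=\Adim(U)$, the inequality $L\geq K(n+t+\gamma)$ holds for some $L=\cO((s+t)^2)$. Lemma \ref{LmmEliminate} gives an exact circuit of size $\cO(t+s\log(s+t))=\cO(t+s^2)$. The algebraic case follows from Theorem \ref{ThmAlgebraic}.

For the last assertion, choose a phase $\omega$ such that the spectrum of $U/\omega$ is at angular distance at least $\pi/N$ from $-1$. Then $U=\omega\,(2(1-iA)^{-1}-1)$ for a Hermitian $A$ with $\|A\|\leq N$. Round $A$ to a Hermitian $A'$ with $\|A-A'\|\leq\eps/2$, whose entries are dyadic with $\cO(n+\log(1/\eps))$ bits. By the resolvent identity, the corresponding unitary is within $\eps$ of $U$. By Cramer's rule, it is $\cO(n+\log\log(1/\eps))$-algebraic.
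\end{proof}

\subsection{Extension to a Finite Gate Library}\label{SbSctLibrary}

We now drop the oracle and instead regard Clifford+$T$ gates as free. Let $R(V)$ be the least number of other gates in a circuit without queries that implements $V$ with zero error. Let $\Rdim(V)$ be the least $t$ such that, for some $z\in\IC^t$, all entries of $V$ lie in the $\IQ$-linear span of the products $z^S$.

\begin{theorem}\label{ThmLibrary}
For every isometry $V$, on any number of qubits, $1+R(V)=\Theta(1+\Rdim(V))$.
\end{theorem}

\begin{proof}
Let $\zeta=e^{i\pi/4}$. The entries of Clifford+$T$ gates lie in $\IQ(\zeta)$, which is spanned by the subset products of $(\zeta,i)$. The entries of a circuit are multilinear over this field in the entries of its other gates. Hence $\Rdim(V)\leq16R(V)+2$.

Conversely, put $t=\Rdim(V)+2$ and $\eta=2^{-n-t-4}$. The isometry $V$ is a block of a special unitary on $n+1$ qubits. By universality, some Clifford+$T$ circuit therefore $1$-encodes a matrix $\Phi$ with $\|V-\Phi\|\leq\eta$. We have $V-\Phi=P(z)$ for some $z\in\IC^t$ and a multilinear polynomial $P$ with rational matrix coefficients.

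For a small rational $\delta>0$, write $z=r+\delta u$ with $r\in\IQ(i)^t$ and $u\in\ID^t$. Expand $P(r+\delta u)=\sum_SP_Su^S$, where the matrices $P_S$ are over $\IQ(i)$. As $\delta\to0$, the matrix $P_\emptyset$ tends to $V-\Phi$ and the others tend to zero. So we may assume that all their entries have modulus at most $2\eta$.

Choose a common denominator $d\geq1/\eta$ and an integer $b$ with $2\eta d\leq2^b\leq4\eta d$. Then $d(V-\Phi)$ has a presentation whose generators are $u_1,\ldots,u_t$, $i$, $-1$ and $b$ copies of $1$. The circuit of Lemma \ref{LmmBrute} encodes $V-\Phi$ with normalization $2^{n+t+b+2}/d\leq1$. For the generators $1$, $-1$ and $i$ it can use Clifford gates, and its query can be replaced by Toffoli gates. Only the $t$ gates for the $u_j$ remain.

Finally, apply Lemma \ref{LmmEncodings}. Every unitary with entries in $\IZ[1/\sqrt2,i]$ has an exact Clifford+$T$ circuit with an ancilla \citep{Giles.2013}. So Toffoli gates, controlled Clifford+$T$ gates and the reflections are free, and $\cO(t)$ other gates are used in total.
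\end{proof}

If the entries of $V$ lie in a number field of degree $D$, the repeated squares of a primitive element show that $\Rdim(V)\leq\lceil\log D\rceil$. If they span a $\IQ$-vector space of dimension $D'$, then $\Rdim(V)\geq\log D'$. For example, every rational unitary has $R=\cO(1)$, and the Fourier transform modulo $2^n$ has $R=\Theta(n)$.

\section{Applications}\label{SctApplications}

We now return to ordinary circuits. The lower bound in Theorem \ref{ThmMain} gives an explicit state that is hard at a specified precision. The upper bound shows that a substantially stronger result would separate Boolean complexity classes.

\subsection{Lower Bounds for Explicit States}\label{SbSctExplicit}

Consider the state formed from the terms of Liouville's series,
\[
|\Lambda_n\rangle=a_0|0\rangle+\sum_{j=1}^{2^n-1}2^{-j!}\,|j\rangle,
\]
where $a_0>0$ is fixed by normalization. All of its amplitudes are algebraic, so transcendence degree gives no bound. We use the method of \citep{Strassen.1974} instead.

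\begin{theorem}\label{ThmLiouville}
Let $5\leq k\leq2^{n-1}$ and $\eps\leq2^{-2\cdot(2k)!}$. Then $\Adim_\eps(\Lambda_n)>(k-4)/2$. Consequently, once $n$ and $m=\log\log(1/\eps)$ exceed an absolute constant,
\[
C_\eps(\Lambda_n)\geq Q_\eps(\Lambda_n)=\Omega\big(\min\{2^n,\,m/\log m\}\big).
\]
\end{theorem}

\begin{proof}
Suppose that a state $\psi$ within $\eps$ of $\Lambda_n$ has a presentation of length $t\leq(k-4)/2$. For $k\leq j<2k$, write $\psi_j=p_j(z)$, where $p_j$ is multilinear with coefficients in $\{0,1\}$.

There are $2^{k^k}$ polynomials $P$ in $k$ variables with coefficients in $\{0,1\}$ and degree less than $k$ in each variable. The composition $P(p_k,\ldots,p_{2k-1})$ has degree less than $k^2$ in each of $t$ variables. Its coefficients are non-negative integers with sum at most $k^k2^{tk^2}<2^{k^3}$. So there are at most $2^{k^{2t+3}}<2^{k^k}$ possible compositions, and two of them coincide. Subtracting gives a non-zero $P$ with coefficients in $\{0,\pm1\}$ and $P(\psi_k,\ldots,\psi_{2k-1})=0$.

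At the point $(2^{-j!})_{k\leq j<2k}$, the monomial with exponents $e_j<k$ takes the value $2^{-\sum_je_jj!}$. By uniqueness of expansions in the factorial number system, the integers $\sum_je_jj!$ are distinct and less than $(2k)!$. A non-empty signed sum of distinct powers of two is non-zero, so $|P|\geq2^{-(2k)!}$ at this point. But moving each coordinate by at most $\eps$ within $\ID$ changes $P$ by at most $k^{k+2}\eps<2^{-(2k)!}$. This is a contradiction.

For the last assertion, take the largest admissible $k$ and apply Theorem \ref{ThmMain}.
\end{proof}

\subsection{A Barrier to Stronger Lower Bounds}

To treat single states and sets of candidates together, we index states by bit strings $w$. The state $\psi_w$ has at most $|w|$ qubits.

\begin{definition}\emph{(Explicit Families)}
A family $(\psi_w)$ is \emph{explicit} if its amplitudes can be computed to $b$ bits in time $\poly(2^{|w|},b)$.

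It is \emph{explicit algebraic} if $\psi_w$ is the normalization of a vector $(q_x(\alpha))_x$, where $\alpha$ is a root of a non-zero polynomial $g$ and the following hold. The coefficient lists of $g,q_x\in\IZ[i][u]$ can be computed in time $2^{\cO(|w|)}$, and $\alpha$ can be computed to $b$ bits in time $\poly(2^{|w|},b)$.
\end{definition}

The states $\Lambda_n$, indexed by $w=1^n$, are explicit. Subset states whose sets can be listed in time $2^{\cO(|w|)}$ are explicit algebraic. By Remark \ref{RmkEigen}, so are the unique ground states of local Hamiltonians with integer couplings, where $w$ describes the Hamiltonian. Let $\mathsf{E}$ be the class of languages decidable in time $2^{\cO(\ell)}$ on inputs of length $\ell$.

\begin{theorem}\label{ThmBarrier}
For every explicit family $(\psi_w)$ there are a constant $c$ and a language in $\mathsf{E}$, of Boolean circuit size $\sigma(\ell)$ on inputs of length $\ell$, such that for all $0<\eps\leq1/4$,
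\[
C_\eps(\psi_w)\leq c\,(\ell+\sigma(\ell))\qquad\text{whenever }\ell\geq c\,\big(|w|+\log\log(1/\eps)\big).
\]
For every explicit algebraic family there are such a constant and language with
\[
C_0(\psi_w)\leq c\,(\ell+\sigma(\ell))\qquad\text{whenever }\ell\geq c\,|w|.
\]
\end{theorem}

The proof checks that the oracle of Theorem \ref{ThmMain} can be computed in exponential time. It is given in the Appendix.

\begin{corollary}\label{CrlBarrier}
Let $(\psi_w)$ be explicit algebraic, and put $h(s)=\max_{|w|=s}C_0(\psi_w)$.
\begin{enumerate}[(a)]
\item If $h(s)$ is not $\cO(s)$, then some language in $\mathsf{E}$ has no circuits of linear size.
\item If $h$ is not polynomially bounded, then $\mathsf{E}\not\subseteq\mathsf{P}/\mathsf{poly}$.
\item If $h(s)\geq2^{\Omega(s)}$ for all large $s$, then $\mathsf{P}=\mathsf{BPP}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) are immediate from Theorem \ref{ThmBarrier}. In case (c), it gives a language in $\mathsf{E}$ of circuit size $2^{\Omega(\ell)}$ for all large $\ell$. By \citep{Impagliazzo.1997}, this implies $\mathsf{P}=\mathsf{BPP}$.
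\end{proof}

To our knowledge, all three conclusions are open.

\begin{remark}
This bears on the question of \citep{Caro.2020} whether pseudo-dimension can isolate a hard state in a smaller set. Their bound uses two facts: amplitudes are low-degree polynomials in the gate entries, and there are few architectures. Both remain true with ancillas and any fixed oracle.

Now take any $2^s$ states that are subset states or, more generally, $\cO(n)$-algebraic. Combine their oracles from Theorem \ref{ThmAlgebraic} into one by an $s$-bit label. Relative to this single oracle, every member has an exact circuit of size $\cO(n+s)$. So an argument that survives ancillas and oracles can certify exponential complexity within such a set only if the set is doubly exponentially large.
\end{remark}

\section{Open Problems}\label{SctOpen}

We close with some questions raised by these results.

Is the term $\log L$ in Lemma \ref{LmmRescale} needed, or does a bound $\poly(t)$ hold for all $\eta>0$? Such a bound would remove the condition on the success probability in Remark \ref{RmkPostselection}. If it fails, then some states produced by small postselected circuits have superpolynomial exact complexity, with no assumption on complexity classes.

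Can the factor $\log m$ between Theorems \ref{ThmLiouville} and \ref{ThmBarrier} be removed? Theorem \ref{ThmPrecision} shows that some states need size $\Omega(\min\{2^n,m\})$, but its proof does not name one.

Our circuits use $\cO(n+t)$ ancillas, whereas the model of \citep{Caro.2020} has none. Theorem \ref{ThmBarrier} therefore leaves room for lower bounds that exploit the absence of workspace. Is there an explicit algebraic state whose exact preparation without ancillas provably requires superpolynomially many gates?

Finally, can the additive polynomial in Theorem \ref{ThmUnitary} be made linear, as it is for states? And can exact state synthesis be achieved with a single query if the ancillas need not be restored?

\appendix
\section{Proof of Theorem \ref{ThmBarrier}}

We show that the oracle can be computed in exponential time, and then replace it by a Boolean circuit. The gates of the final circuit may be arbitrary, so only the oracle has to be computed.

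\begin{proof}[Proof of Theorem \ref{ThmBarrier}]
For an explicit algebraic family, put $m=0$ and $\psi=\psi_w$. For an explicit family, put $m=\lceil\log\log(1/\eps)\rceil$ and compute a vector over $\IZ[i]$, with $\cO(|w|+2^m)$ bits per entry, whose normalization $\psi$ is within $2^{-2^m}\leq\eps$ of $\psi_w$. Let $s=|w|+m$. In both cases $\psi$ is $\cO(s)$-algebraic.

Call a presentation of length $\cO(s)$ \emph{effective} if its table can be computed from $(w,m)$ in time $2^{\cO(s)}$, and its generators can be computed to $b$ bits in time $\poly(2^s,b)$. We follow the construction step by step.

\emph{Arithmetic operations.} The constructions of Lemma \ref{LmmCalculus} involve only operations on tables, binary expansions, and $\cO(s)$ repeated squarings. They preserve effectiveness.

\emph{Rescaling.} We apply Lemma \ref{LmmRescale} only with $L\leq2^{\cO(s)}$ and with $\eta$ computable to $b$ bits in time $\poly(2^s,b)$. The factor $4$ in the choice of $\delta$ allows us to find it from $L+\cO(1)$ bits of $\eta$ after the binary point. A suitable $r_j$ is found among the grid points of $\ID$ near a $\delta/8$-approximation of $z_j$. The dyadic numbers $d_y=p_y(r)/\delta$ are then computed exactly. The new generators $u_j$ and $\delta/\eta$ are obtained to $b$ bits from $b+\cO(L)$ bits of $z_j$ and $\eta$.

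So rescaling preserves effectiveness. In particular, the presentation of $\psi$ given by Theorem \ref{ThmAlgebraic} is effective.

\emph{The approximate circuit.} In the proof of Theorem \ref{ThmMain}, Lemma \ref{LmmApprox} is used with $L=\cO(s)$. Start its iteration at a dyadic vector of norm at most $1$ within $2^{-L-1}$ of $\psi$, and run it with $L+1$ in place of $L$. Simple vectors have entries in $N^{-1}\IZ[i]$, so all arithmetic is exact.

At each step, search a four-wise independent family of $2^{\cO(n)}$ sign patterns \citep{Alon.1986}, each with its best phases $\omega_y$, for the largest value of $\re\langle v|a\rangle$. This computes the oracle of the approximate circuit in time $2^{\cO(s)}$. Its $\cO(s)$ gates are fixed gates or rotations given by square roots of explicit rationals. Enumerating the $2^{\cO(s)}$ paths shows that the presentation from Lemma \ref{LmmPaths} is effective.

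\emph{Error elimination.} By the first two steps, the presentation of $R/\eta$ in Lemma \ref{LmmEliminate} is effective. Its table is the only further information in the oracle.

Thus $\psi$ is prepared exactly by a circuit of size $\cO(s)$ with $\cO(1)$ queries to a function $f_{w,m}$ that is computable in time $2^{\cO(s)}$. We set $f_{w,m}$ to zero on input lengths that are not queried.

Encode a triple $(w,m,u)$ by a self-delimiting string of length $\Theta(|w|+m+|u|)$, with $m$ in unary. Consider the language of all such strings with $f_{w,m}(u)=1$, followed by arbitrary padding. It lies in $\mathsf{E}$.

If $\ell\geq cs$ for a large enough constant $c$, each query is computed by fixing some inputs of a Boolean circuit for this language at length $\ell$. Evaluating that circuit reversibly, copying the answer and uncomputing takes $\cO(\ell+\sigma(\ell))$ gates and introduces no error. Since there are $\cO(1)$ queries, $C_0(\psi)=\cO(\ell+\sigma(\ell))$. This proves both assertions.
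\end{proof}

\end{document}
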